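\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{ex}[lem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Pos}{{\rm Pos}}
\newcommand{\Conn}{{\rm Conn}}
\newcommand{\Adm}{{\rm Adm}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\begin{center}
{\bf\LARGE Regions and their topology\\[4pt] in partial correlation testing}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

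\begin{abstract}
\noindent
The homotopy type is determined for the set of edge weights of a directed Gaussian graphical model at which a partial correlation exceeds a nonnegative threshold. It is independent of the threshold, and it is given by a subcomplex of a cube that is defined by a signed version of d-connection. We deduce that a correlation hypersurface of a DAG with $p$ nodes cuts the parameter space into at most $2^{p-1}(5/4)^{\lfloor (p-1)/3\rfloor}$ regions, and that this number is attained for every $p$. For total effects we obtain real moment-angle complexes. Their Euler characteristics are values of reliability polynomials, and their homology can have arbitrary torsion.
\end{abstract}

\section{Introduction}

Constraint-based methods for causal inference read a directed acyclic graph (DAG) off the pattern of vanishing partial correlations. Each test is governed by a hypersurface in the space of edge weights, and by a tube around it in which the correlation is too small to be detected. Uhler, Raskutti, B\"uhlmann and Yu \cite{URBY} bounded the volumes of these tubes. Lin, Uhler, Sturmfels and B\"uhlmann \cite{LUSB} related their asymptotics to the singularities of the hypersurface. In this paper we turn from size to shape. Into how many pieces can a tube cut the parameter space, and what do the pieces look like?

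We first fix the model. Let $G=(V,E)$ be a DAG with $p$ nodes. A point $a\in\R^E$ defines a matrix $A$ with entry $a_{uv}$ for each edge $u\to v$ and zeros elsewhere. The random vector $X$ solves $X=A^TX+\epsilon$ with $\epsilon\sim\mathcal N(0,I)$, so its concentration matrix is $K=(I-A)(I-A)^T$. Fix distinct nodes $i,j$ and a set $S\subset V\setminus\{i,j\}$, and put
$$ N=V\setminus S,\qquad R=N\setminus\{i,j\}. $$
The covariance matrix of $X_N$ given $X_S$ is $\Sigma=(K_{N,N})^{-1}$, and the \emph{partial correlation} is $\corr(i,j|S)=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$. Its zero set is the \emph{correlation hypersurface} $\{\det(K_{iR,jR})=0\}$. The connected components of the complement of this hypersurface in $\R^E$ are its \emph{regions}. The sets to be studied here are
$$ \Pos_{i,j|S}(\lambda)\,=\,\{\,a\in\R^E:\corr(i,j|S)>\lambda\,\},\qquad 0\le\lambda<1 . $$
Replacing $X_j$ by $-X_j$ negates both the correlation and the weights of the edges at $j$. Hence the complement of the tube $\{|\corr(i,j|S)|\le\lambda\}$ consists of two copies of $\Pos_{i,j|S}(\lambda)$.

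The regions are the essentially different ways in which $G$ can explain an association. Two points lie in the same region if one can be deformed into the other without passing through conditional independence. For the two ends of a chain, the regions are the $2^{p-1}$ orthants, and they arise from one another by changing the signs of variables. One might expect this to be the extreme case. That is correct when $S=\emptyset$, but conditioning creates further regions. We prove that the maximal number of regions, over all DAGs with $p$ nodes and all triples $(i,j,S)$, equals
\begin{equation}\label{eq:max}
2^{p-1}\cdot(5/4)^{\lfloor (p-1)/3\rfloor}.
\end{equation}
For $p=2,3,4,\ldots$ this is the sequence $2,4,10,20,40,100,\ldots$. The extremal graphs we construct are built from the four-node DAG that is singled out in \cite[Example 4.8]{LUSB} because its volume asymptotics depend on the parameter space.

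The count (\ref{eq:max}) rests on a topological refinement of d-separation. The d-separation criterion decides from the graph whether $\Pos_{i,j|S}(0)$ is empty. Our Theorem \ref{thm:main} reads off its entire homotopy type.

To our knowledge, the topology of these sets has not been studied before. The closest result is due to Draisma \cite{Draisma}, who gave a sufficient condition for a correlation hypersurface to be smooth and thereby settled a question of \cite{LUSB} on complete DAGs. The joint signs of all partial correlations are the subject of the theory of oriented gaussoids \cite{BDKS}. The regions of a given small polynomial can be computed numerically \cite{BSW}. In general, Milnor's theorem \cite{Milnor} bounds their number and their total Betti number by $(4p)^{|E|+1}$, whereas our bounds are exponential in $p$ alone. Our method is to fix the solution of a linear system and to regard its matrix as the unknown, an idea familiar from the work of Oettli and Prager \cite{OP}. This leads to network flows. Flows were used in \cite{NLPV} to decide the connectedness of other varieties in the weight space of a DAG, namely the invariant sets of ReLU networks.

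Section \ref{sec:signed} introduces signed d-connection, states Theorem \ref{thm:main}, and evaluates it on the classes of graphs considered in \cite{LUSB}. The proof is given in Section \ref{sec:shape}. In Section \ref{sec:count} we establish (\ref{eq:max}), in a form that also takes the size of $S$ into account. Section \ref{sec:total} treats total effects, where higher homology and torsion are easy to exhibit.

\section{Signed d-connection}\label{sec:signed}

We work with the factor graph \cite{KFL} of the model, from which the conditioned variables have been removed. This is a bipartite graph $H$ with an unprimed vertex $u$ for each $u\in N$ and a primed vertex $v'$ for each $v\in V$. One should think of $u$ as a variable and of $v'$ as a structural equation. For each $u\in N$ there is an edge $uu'$, called a \emph{link}. For each edge $u\to v$ of $G$ with $u\in N$ there is an edge $uv'$, called a \emph{plain edge}. We speak of nodes of $G$ and vertices of $H$.

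A \emph{sign vector} is a map $\sigma:V(H)\to\{-1,0,1\}$ with $\sigma_i=\sigma_j=1$. A link $uu'$ inside the support of $\sigma$ \emph{points} from $u$ to $u'$ if $\sigma_u=\sigma_{u'}$, and from $u'$ to $u$ otherwise. A walk \emph{obeys} $\sigma$ if it stays in the support and traverses links only in the direction in which they point. Plain edges may be used in both directions.

\begin{defn}
A vertex $v'$ is \emph{live} for $\sigma$ if $G$ has a directed path $v=v_0\to\cdots\to v_m$, with $m\ge0$ and $v_m\in S\cup\{i,j\}$, such that $v_0',\ldots,v_m'$ lie in the support of $\sigma$. A path in $H$ is \emph{open} if it obeys $\sigma$ and all its primed vertices are live. The sign vector $\sigma$ is \emph{connecting} if there is an open path from $i$ to $j$.
\end{defn}

Sign vectors label the faces of a cube of dimension $2p-2-|S|$, namely
$$ F_\sigma\,=\,\{\,y\in[-1,1]^{V(H)}: y_h=\sigma_h\text{ whenever }\sigma_h\ne0\,\}. $$
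We write $\tau\le\sigma$ if $\sigma$ agrees with $\tau$ on the support of $\tau$, that is, if $F_\sigma\subset F_\tau$. If $\tau$ is connecting then so is $\sigma$. Hence the faces $F_\sigma$ with $\sigma$ connecting form a subcomplex $\Conn_{i,j|S}$ of the cube.

\begin{thm}\label{thm:main}
For every DAG, every triple $(i,j,S)$ and every $\lambda\in[0,1)$, the set $\Pos_{i,j|S}(\lambda)$ is homotopy equivalent to $\Conn_{i,j|S}$. Moreover, the inclusion of $\Pos_{i,j|S}(\lambda)$ into $\Pos_{i,j|S}(0)$ is a homotopy equivalence.
\end{thm}

Thus no region splits or disappears as the tube grows, and the Betti numbers of $\Pos_{i,j|S}(\lambda)$ sum to at most $3^{2p-2-|S|}$. Asking only whether the two spaces are empty gives back d-separation, in the moral graph form of \cite{LDLL}. The next example shows why signs are needed.

\begin{ex}\label{ex:ten}
Let $G$ have the edges $1\to3$, $2\to3$, $2\to4$, $3\to4$, and consider $\corr(1,3|4)$. There are two paths from $1$ to $3$ in $H$. The path $1,3',3$ is open when $\sigma_{3'}=-1$. The path $1,3',2,4',3$ is open when $\sigma_{3'},\sigma_2,\sigma_{4'}$ are nonzero. So $\Conn_{1,3|4}$ is the disjoint union of the facet $\{y_{3'}=-1\}$ and four faces of the opposite facet, and there are ten regions.

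This can be confirmed directly. By \cite[Example 4.8]{LUSB}, the hypersurface has the equation $a_{13}\cdot g(a_{23},a_{24},a_{34})=0$, where
\begin{equation}\label{eq:g}
g(b,c,d)\,=\,1+c^2+bcd .
\end{equation}
The set $\{g>0\}$ deformation retracts onto the plane $\{b=0\}$. The set $\{g<0\}$ has one component in each of the four orthants with $bcd<0$. On these four components the partial correlation and the causal effect $a_{13}$ have opposite signs. \qed
\end{ex}

\begin{ex}
We apply Theorem \ref{thm:main} to the four classes of graphs in \cite[\S2]{LUSB}.
\begin{enumerate}
\item[i)] \emph{Complete graphs}: Say $i\to j$. All sign vectors with $\sigma_{j'}=-1$ are connecting. If $\sigma_{j'}\ne-1$, then an open path must enter $j$ from a live vertex $c'$ with $j\to c$, and then the path $i,c',j$ is open regardless of $\sigma_{j'}$. Decreasing $y_{j'}$ therefore retracts $\Conn_{i,j|S}$ onto a facet. There are two regions, and both are contractible.
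\item[ii)] \emph{Trees without colliders}: Suppose $i$ and $j$ have distance $d$ and the path between them avoids $S$. Then $H$ has a unique path from $i$ to $j$, and $\Conn_{i,j|S}$ consists of $2^{d-1}$ disjoint faces.
\item[iii)] \emph{Complete tripartite graphs}: Let $G$ have all edges from $\{1,2\}$ to a set $M$ and from $M$ to $S$. A sign vector is connecting for $(1,2,S)$ if and only if its support contains some $u'$ with $u\in M$ and some $v'$ with $v\in S$. Hence $\Pos_{1,2|S}(\lambda)\simeq \mathbb S^{|M|-1}\times \mathbb S^{|S|-1}$. For the hypersurface in $\R^8$ of \cite[Example 2.1]{LUSB}, each side has the homotopy type of a torus.
\item[iv)] \emph{Bow-ties}: Consider $\corr(4,5)$ for the edges $1\to3$, $2\to3$, $3\to4$, $3\to5$, $1\to4$, $2\to5$. We need $\sigma_{4'}=1$ and $\sigma_{5'}=-1$, together with $\sigma_3\neq0$ or $\sigma_1\sigma_{3'}\sigma_2\ne0$. Up to a cube factor, the complex consists of two $3$-cubes joined by eight edges. It is homotopy equivalent to a wedge of seven circles. \qed
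\end{enumerate}
\end{ex}

\section{Computing the shape of a region}\label{sec:shape}

In this section we prove Theorem \ref{thm:main}. Edges that leave $S$ affect neither $K_{N,N}$ nor $\Conn_{i,j|S}$, so we assume that there are none. Let $\kappa\in[0,1)$ be defined by $\lambda=2\sqrt\kappa/(1+\kappa)$.

We begin by adding redundant coordinates. Let $W$ be a real $N\times V$ matrix with $W_{uu}>0$ for all $u\in N$, and with $W_{uv}=0$ unless $u=v$ or $u\to v$. Its unknown entries are indexed by the edges of $H$. Let $\omega\in\R_{>0}^V$, $x\in\R^N$ and $\xi\in\R^V$. We regard $(x,\xi)$ as a function $z$ on $V(H)$, with $z_u=x_u$ and $z_{v'}=\xi_v$, and we abbreviate $\alpha=(W\xi)_i$ and $\beta=-(W\xi)_j$. Let $Y$ be the set of all $(W,\omega,x,\xi)$ that satisfy
\begin{gather}
(W^Tx)_v=\omega_v\xi_v\quad(v\in V),\qquad\quad (W\xi)_u=0\quad(u\in R),\label{eq:eqs}\\
x_i>0,\qquad x_j>0,\qquad\alpha>0,\qquad\beta x_j>\kappa\,\alpha x_i.\label{eq:ineqs}
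\end{gather}
We refer to the equations in (\ref{eq:eqs}) as the equations at $v'$ and at $u$.

\begin{lem}\label{lem:lift}
The space $Y$ is homeomorphic to the product of $\Pos_{i,j|S}(\lambda)$ with a Euclidean space. The projection to the first factor is given by a formula that does not involve $\lambda$.
\end{lem}

\begin{proof}
We use a rescaling similar to \cite[Proposition 7]{Draisma}. There is a unique way to write $W\diag(\omega)^{-1/2}=D\,(I-A)_{N,V}$ with $D$ positive diagonal and $a\in\R^E$. The map $(W,\omega)\mapsto(a,D,\omega)$ is a homeomorphism. The matrix $C=(W\diag(\omega)^{-1}W^T)^{-1}$ equals $D^{-1}\Sigma D^{-1}$, so $\rho=C_{ij}/\sqrt{C_{ii}C_{jj}}$ is the value of $\corr(i,j|S)$ at $a$.

For fixed $(W,\omega)$, the solutions of (\ref{eq:eqs}) are parametrized by $(\alpha,\beta)\in\R^2$, through $x=C(\alpha e_i-\beta e_j)$ and $\xi=\diag(\omega)^{-1}W^Tx$. For $\alpha>0$ put $\theta=(\beta/\alpha)\sqrt{C_{jj}/C_{ii}}$. Then
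$$ \alpha x_i=\alpha^2C_{ii}\,(1-\theta\rho),\qquad \beta x_j=\alpha^2C_{ii}\,\theta(\rho-\theta). $$
Hence (\ref{eq:ineqs}) implies
\begin{equation}\label{eq:theta}
\alpha>0,\qquad\theta>0,\qquad\theta^2-(1+\kappa)\rho\,\theta+\kappa<0 .
\end{equation}
Conversely, (\ref{eq:theta}) and $1-2\rho\theta+\theta^2>0$ give $\kappa\alpha x_i<\beta x_j<\alpha x_i$. This forces $x_i>0$ and then $x_j>0$. Finally, (\ref{eq:theta}) has a solution $\theta$ if and only if $\rho>\lambda$. In that case the solutions form an open interval whose endpoints are continuous in $\rho$.
\end{proof}

Each point of $Y$ defines a flow on $H$, which sends the amount $\phi_{uv}=x_uW_{uv}\xi_v$ from $u$ to $v'$. By (\ref{eq:eqs}), the net inflow $d_h$ at a vertex $h$ is
\begin{equation}\label{eq:flow}
d_i=-\alpha x_i,\qquad d_j=\beta x_j,\qquad d_u=0\ \ (u\in R),\qquad d_{v'}=\omega_v\xi_v^2\ \ (v\in V).
\end{equation}
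So $i$ is the only source. Since $W_{uu}>0$, the flow on a link runs in the direction in which the link points for the sign vector $\sign(z)$. This motivates the following notion.

\begin{defn}
A sign vector $\tau$ with support $U$ is \emph{admissible} if
\begin{enumerate}
\item[(a)] every vertex of $U$ can be reached from $i$ by a path that obeys $\tau$, and
\item[(b)] every $v\in R$ with $v'\in U$ has a child $c$ with $c'\in U$.
\end{enumerate}
For admissible $\tau$, let $Y_\tau$ be the open subset of $Y$ on which $\sign(z)\ge\tau$.
\end{defn}

\begin{lem}\label{lem:cover}
The sets $Y_\tau$ cover $Y$.
\end{lem}

\begin{proof}
Given a point of $Y$, let $U$ be the set of vertices that can be reached from $i$ by a path obeying $\sign(z)$. No edge carries a positive amount of flow out of $U$, so $\sum_{h\notin U}d_h\le0$. All terms in this sum are nonnegative by (\ref{eq:flow}), so they vanish. Hence $U$ contains $j$ and every $v'$ with $\xi_v\ne0$. If $v\in R$ and $v'\in U$, then the equation at $v$ shows that $\xi_c\ne0$ for some child $c$ of $v$. Thus the restriction of $\sign(z)$ to $U$ is admissible.
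\end{proof}

\begin{lem}\label{lem:contract}
For every admissible $\tau$, the set $Y_\tau$ is nonempty and contractible.
\end{lem}

\begin{proof}
Let $U$ be the support of $\tau$. The coordinates $W_{uv}$ with $u,v'\in U$ and $\omega_v$ with $v'\in U$ will be called \emph{inner}. All others, including $x$ and $\xi$, are \emph{outer}. The equations at vertices outside $U$ involve only outer coordinates. Let $O$ be the set of vectors of outer coordinates that satisfy these equations, the condition $\sign(z)\ge\tau$, and the positivity conditions on the outer $W_{uu}$ and $\omega_v$. We show that $O$ is contractible, and then that the projection $Y_\tau\to O$ is a homotopy equivalence.

Put $B=\{v\in V:v'\notin U\}$, and split $R\setminus U$ into the part $R_0$ inside $B$ and the part $R_1$ outside $B$. For each $u\in R_1$ choose, by (b), a child $c(u)$ with $c(u)'\in U$. Among the equations defining $O$, the entry $W_{u,c(u)}$ occurs only in the equation at $u$, and its coefficient there is $\xi_{c(u)}\neq0$. We use that equation to eliminate it. The remaining equations form a square linear system for $x_{R_0}$ and $\xi_B$, with homogeneous part
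$$ W_{R_0,B}\,\xi_B=0,\qquad (W_{R_0,B})^Tx_{R_0}=\diag(\omega_B)\,\xi_B . $$
A solution of the homogeneous system has $\sum_{v\in B}\omega_v\xi_v^2=0$, so $\xi_B=0$. Then $x_{R_0}=0$, because $W_{R_0,B}$ contains the invertible triangular matrix $W_{R_0,R_0}$. Therefore $O$ is the graph of a continuous map defined on a product of lines and open half-lines.

Now fix $o\in O$. Since $z$ has no zeros on $U$, we may replace the inner coordinates $W_{uv}$ by the flows $\phi_{uv}$ on the edges of the induced graph $H[U]$. The inner $\omega_v$ are determined by the equations at $v'$. For $h\in U$, the net inflow $d_h$ is the net inflow of $\phi$ plus a continuous function of $o$. The fiber over $o$ is the set of all $\phi$ such that
\begin{equation}\label{eq:fiber}
d_u=0\ \ (u\in U\cap R),\qquad d_{v'}>0\ \ (v'\in U),\qquad d_i<0,\qquad d_j+\kappa d_i>0,
\end{equation}
and such that every link of $H[U]$ carries positive flow in the direction in which it points. This set is convex. It thus suffices to find a continuous section, for then the straight-line homotopy in the fibers retracts $Y_\tau$ onto a copy of $O$.

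As $H[U]$ is connected and $i\notin R$, the linear map that sends $\phi$ to its net inflows on $U\cap R$ is surjective. So the equations in (\ref{eq:fiber}) have a solution $\phi^0(o)$ that is continuous in $o$. Next we add up unit flows along the following walks, all of which start at $i$ and obey $\tau$. For each $v'\in U$ take a path to $v'$. For each link of $H[U]$ take a path to its tail followed by the link; if this walk ends at a vertex $u\in R$, extend it by a plain edge $uc'$ provided by (b). Finally take $m$ copies of a path to $j$. Since $\kappa<1$, for large $m$ the resulting flow $\phi^*$ satisfies the homogeneous versions of all conditions defining the fiber, including the strict inequalities.

Write these inequalities as $L_k(\phi)+b_k(o)>0$, where $L_k$ is linear and $L_k(\phi^*)>0$. Then $\phi^0(o)+t(o)\phi^*$ is a continuous section, where $t(o)=1+\max_k|L_k(\phi^0(o))+b_k(o)|/L_k(\phi^*)$.
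\end{proof}

Let $\Adm$ be the union of the faces $F_\tau$ with $\tau$ admissible. By (b) and acyclicity, all primed vertices in the support of an admissible sign vector are live. Hence $\Adm$ is a subcomplex of $\Conn_{i,j|S}$.

\begin{lem}\label{lem:collapse}
The complex $\Conn_{i,j|S}$ collapses onto $\Adm$.
\end{lem}

\begin{proof}
For connecting $\sigma$, let $\pi(\sigma)$ be its restriction to the set of vertices reached by open paths from $i$. The map $\pi$ preserves order. An admissible $\tau$ satisfies $\tau\le\sigma$ if and only if $\tau\le\pi(\sigma)$. So the faces outside $\Adm$ form a union of fibers of $\pi$.

Consider such a fiber $\pi^{-1}(\eta)$, and let $U$ be the support of $\eta$. The vector $\eta$ satisfies (a) but is not admissible. We can therefore fix $v\in R$ such that $v'\in U$ and no child $c$ of $v$ has $c'\in U$. Let $\sigma$ lie in the fiber. As $v'$ is live, $c'$ is live for some child $c$. It follows that $v\notin U$, and hence $\sigma_v\in\{0,\sigma_{v'}\}$. Switching $\sigma_v$ between these two values does not affect liveness. It does not affect $\pi(\sigma)$ either, since the only neighbor of $v$ in $U$ is $v'$, and for neither value does the link point from $v'$ to $v$. So the fiber splits into pairs $F_\sigma\subset F_{\sigma^0}$, where $\sigma^0$ is obtained by setting $\sigma_v$ to zero.

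We remove the fibers in order of increasing $|U|$, and the pairs within a fiber in order of decreasing dimension. Any face other than $F_{\sigma^0}$ that properly contains $F_\sigma$ lies outside $\Adm$, and it belongs to an earlier fiber or to an earlier pair of the same fiber. So each removal is an elementary collapse.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If two admissible vectors have opposite signs at some vertex, then their sets $Y_\tau$ are disjoint, and so are their faces $F_\tau$. Otherwise their least upper bound is admissible, and it labels both intersections. By Lemmas \ref{lem:cover} and \ref{lem:contract}, the open cover $\{Y_\tau\}$ of $Y$ and the cover $\{F_\tau\}$ of $\Adm$ by subcomplexes have the same nerve, and in both covers all nonempty intersections are contractible. The nerve theorem (\cite[Corollary 4G.3]{Hatcher} and \cite[Theorem 10.6]{Bjorner}) states that a space with such a cover is homotopy equivalent to the nerve. With Lemmas \ref{lem:lift} and \ref{lem:collapse} we obtain
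$$ \Pos_{i,j|S}(\lambda)\,\simeq\,Y\,\simeq\,\Adm\,\simeq\,\Conn_{i,j|S}. $$
The space $Y$ for $\lambda$ is contained in the space $Y$ for $0$. Over each $Y_\tau$ this inclusion is a map between contractible spaces. A map that is a weak equivalence over all finite intersections of an open cover is a weak equivalence \cite[Corollary 4K.2]{Hatcher}. The second assertion now follows from Lemma \ref{lem:lift} and Whitehead's theorem.
\end{proof}

\section{Counting regions}\label{sec:count}

Example \ref{ex:ten} exceeds the chain by a factor of $5/4$. Our next result says that each such factor costs three nodes and one conditioning variable.

\begin{thm}\label{thm:count}
For a DAG with $p$ nodes, the hypersurface $\{\corr(i,j|S)=0\}$ has at most
$$ 2^{p-1}\cdot(5/4)^{k}\ \text{ regions, where }\ k=\min\bigl\{\,|S|,\ \lfloor(p-1)/3\rfloor\,\bigr\}. $$
This bound is attained for all $p\ge2$ and all values $|S|\le(p-1)/3$.
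\end{thm}

The proof is by an induction that deletes links, so we need a class of graphs that is larger than that of factor graphs. A \emph{network} is a finite simple graph $H$ with two distinct \emph{terminals} $s,t$ and a matching. The edges of the matching are called links, and each has a designated primed end. The other edges are plain. We give plain edges length $1$ and links length $-1$. A \emph{route} is a path from $s$ to $t$. We require that a route exists and that
\begin{equation}\label{eq:cycles}
\text{every cycle of $H$ has length at least $2$.}
\end{equation}
The least length of a route is denoted $\len(H)$. A \emph{unit} is a link or an unmatched vertex, and $n(H)$ is the number of units. A \emph{turn} of a route $P$ is a vertex of $P$ that lies on no link of $P$. The number of turns is $\len(P)+1$. We write $P[g,h]$ for the segment of $P$ between $g$ and $h$.

The first lemma is an instance of the standard $T$-join argument for shortest paths with negative lengths \cite[Chapter 29]{Schrijver}.

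\begin{lem}\label{lem:chords}
Let $P$ be a route and $\Gamma$ a nonempty set of links that are not edges of $P$ but have all their ends on $P$. Then $\len(P)\ge\len(H)+2|\Gamma|+2$. In particular, a shortest route has at most $n(H)$ turns.
\end{lem}

\begin{proof}
Let $q_1,\ldots,q_{2m}$ be the ends of the links in $\Gamma$, in their order along $P$. Let $P'$ be the union of the segments $P[q_{2l-1},q_{2l}]$. Then $P'\cup\Gamma$ is a nonempty disjoint union of cycles, so $\len(P')\ge m+2$. The edge set $(P\setminus P')\cup\Gamma$ has odd degree exactly at $s$ and $t$, so it decomposes into a route and cycles. Therefore $\len(H)\le\len(P)-\len(P')-m\le\len(P)-2m-2$. It follows that no two turns of a shortest route lie in the same unit.
\end{proof}

A vector $\sigma\in\{-1,1\}^{V(H)}$ directs the links as in Section \ref{sec:signed}. In a network there is no liveness condition, and we call a route open if it obeys $\sigma$. A \emph{state} is a vector $\sigma$ that has an open route. Two states are \emph{adjacent} if they differ at a single vertex and have an open route that avoids this vertex. The connected components of the resulting graph are the \emph{classes}. Let $c(H)$ be their number, and set
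$$ e(H)\,=\,c(H)/2^{n(H)} . $$
Note that reversing all signs on one unit is an automorphism of the graph of states.

A vertex is \emph{frozen} in a class $\cC$ if it lies on every open route of every state in $\cC$. Equivalently, its sign is constant on $\cC$. All these routes visit the frozen vertices in the same order. Indeed, adjacent states share an open route. And if, for one state, $P$ visits $g$ before $h$ while $Q$ visits $h$ before $g$, then $P[s,g]\,Q[g,t]$ contains an open route that avoids $h$.

A link is \emph{jammed} in $\cC$ if both its ends are frozen and it points from the later end to the earlier one. Open routes never use jammed links. Let $J(\cC)$ be the set of these links. The next lemma shows that they account for all freezing that is not caused by cut vertices.

\begin{lem}\label{lem:frozen}
Let $\cC$ be a class.
\begin{enumerate}
\item[(i)] Every frozen vertex lies on every route of $H-J(\cC)$.
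\item[(ii)] Let $\Gamma\subset J(\cC)$, and let $b,b^+$ be consecutive among the vertices that lie on all routes of $H-\Gamma$. If some frozen vertex comes strictly between $b$ and $b^+$, then each of $b$ and $b^+$ is an end of a link in $J(\cC)\setminus\Gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Suppose that a route $Q$ of $H-J(\cC)$ avoids a frozen vertex $f$. Let $P$ be an open route of a state in $\cC$. Some segment of $Q$ leads from a vertex $g$ of $P$ before $f$ to a vertex $h$ of $P$ after $f$ without meeting $P$ in between. The signs off $P$ can be changed at will without leaving $\cC$. Unless the segment is a single link, each of its links has an end off $P$, and we can make the segment obey the signs. This would give an open route that avoids $f$. So the segment is a link $gh$.

Let $\cC'$ be the set of states in $\cC$ that have an open route visiting $g,f,h$ in this order. In each of them the link points from $h$ to $g$, since otherwise $f$ could be bypassed. Suppose a state in $\cC'$ had an open route avoiding $g$ or $h$. Flipping the sign of that vertex reverses only the link $gh$, so it would give a state in $\cC'$ in which the link points from $g$ to $h$. This is impossible. Hence all open routes of a state in $\cC'$ contain $g,f,h$, necessarily in this order, and so all adjacent states lie in $\cC'$. Thus $\cC'=\cC$ and the link $gh$ is jammed. This contradicts the choice of $Q$.

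(ii) The vertices $b$ and $b^+$ are frozen because open routes avoid $\Gamma$. Let $f$ be the frozen vertex that follows $b$, and let $Q$ be a route of $H-\Gamma$ that avoids $f$. Among the frozen vertices that precede $f$, let $g$ be the one that $Q$ visits last. Let $h$ be the next frozen vertex along $Q$. It comes after $f$. Let $P$ be an open route. If $g\neq b$ then $P[s,g]\,Q[g,t]$ is a walk in $H-\Gamma$ that avoids $b$. So $g=b$. The walk $P[s,b]\,Q[b,h]\,P[h,t]$ avoids $f$, and by (i) the segment $Q[b,h]$ contains a jammed link. This segment has no frozen interior vertex, so that link is $bh$. The argument for $b^+$ is symmetric.
\end{proof}

We call a network \emph{inseparable} if no vertex other than $s$ and $t$ lies on all routes. The next two lemmas count its classes without and with jammed links.

\begin{lem}\label{lem:loose}
An inseparable network has at most four classes without jammed links, and at most two if $st$ is a link.
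\end{lem}

\begin{proof}
We show that such a class $\cC$ is determined by the signs of $s$ and $t$. If $st$ is an edge, then it is an open route, and all other signs can be changed at will. If that edge is a link, then it points from $s$ to $t$, which leaves two pairs of signs.

Suppose that $st$ is not an edge. By Menger's theorem there are two routes $Q_1,Q_2$ with disjoint interiors. It suffices to find a state in $\cC$ for which $Q_1$ is open. From there we can change the interior signs of $Q_2$ to a fixed choice that opens $Q_2$, and then make all signs off $Q_2$ positive. The result depends only on the signs of $s$ and $t$.

We maintain a state $\sigma\in\cC$ and a union $D$ of units, initially empty, such that every vertex of $D$ is reached from $s$ by a path in $D$ that obeys $\sigma$. For a state $\tau$, let $\bar\tau$ agree with $\sigma$ on $D$ and with $\tau$ elsewhere. An open route for $\tau$ leaves $D$ for the last time, if at all, along a plain edge. Replacing the part up to its last vertex in $D$ by a path inside $D$ gives an open route for $\bar\tau$ with no new vertices outside $D$. So the map $\tau\mapsto\bar\tau$ sends adjacent states to equal or adjacent states. It fixes $\sigma$, and hence it maps $\cC$ into $\cC$.

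Let $q$ be the first vertex of $Q_1$ outside $D$. If $q$ lies on a link, then one end of this link is not a terminal, and by Lemma \ref{lem:frozen}(i) that end is not frozen. So the link points away from $q$ in some $\tau\in\cC$, and we replace $\sigma$ by $\bar\tau$. In either case we then add the unit of $q$ to $D$. When $D$ contains $Q_1$, all links of $Q_1$ point forward.
\end{proof}

\begin{lem}\label{lem:common}
Let $H$ be inseparable, and suppose that the set $\cL$ of classes with a jammed link is nonempty. Put $\Gamma=\bigcap_{\cC\in\cL}J(\cC)$. Then $s$ and $t$ are ends of links in $\Gamma$, every route of $H-\Gamma$ visits all ends of $\Gamma$, and $|\cL|\le2^{-|\Gamma|}\,c(H-\Gamma)$.
\end{lem}

\begin{proof}
Let $\cC\in\cL$. Either $st$ is a jammed link, or some vertex other than $s,t$ is frozen and Lemma \ref{lem:frozen}(ii) applies with the empty set of links. In both cases $s$ and $t$ lie on jammed links. A vertex lies on at most one link, so these links belong to $\Gamma$.

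Let $b_0,\ldots,b_m$ be the vertices on all routes of $H-\Gamma$, in order. Suppose an end $h$ of a link in $\Gamma$ is not among them. Then all routes of $H-\Gamma$ through $h$ visit it between the same two vertices $b_l$ and $b_{l+1}$, since otherwise we could splice two routes at $h$ and skip some $b_l$. As $h$ is frozen in every $\cC\in\cL$, Lemma \ref{lem:frozen}(ii) puts the link at $b_l$ into $J(\cC)\setminus\Gamma$ for every $\cC\in\cL$. This contradicts the definition of $\Gamma$.

A state in $\cC\in\cL$ has the same open routes in $H$ as in $H-\Gamma$, so $\cC$ is also a class of $H-\Gamma$. The ends of $\Gamma$ are frozen in all classes of $H-\Gamma$, so each such class assigns a direction to each deleted link. These ends are units of $H-\Gamma$, and reversing their signs shows that the $2^{|\Gamma|}$ assignments occur equally often. All classes in $\cL$ give the same assignment, namely the one against the order $b_0,\ldots,b_m$.
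\end{proof}

\begin{prop}\label{prop:network}
For every network $H$ there are an integer $r\ge0$ and a set $L$ of at least $r$ links with the following properties. The graph $H-L$ has routes, each of them visits all ends of $L$, and
$$ e(H)\le(5/4)^r,\qquad \len(H-L)\ge\len(H)+2|L|+2r . $$
\end{prop}

\begin{proof}
We use induction on the number of edges. Suppose first that a vertex $f\ne s,t$ lies on all routes. Then $H$ is the union of two networks $H_1,H_2$ that share only $f$, with terminals $s,f$ and $f,t$. A class of $H$ is a pair of classes that agree in the sign of $f$. So $c(H)=c(H_1)c(H_2)/2$. Since $n(H)=n(H_1)+n(H_2)-1$, we get $e(H)=e(H_1)e(H_2)$. Lengths add, so we can take $r=r_1+r_2$ and $L=L_1\cup L_2$.

Now let $H$ be inseparable. If no class has a jammed link, then $e(H)\le1$ by Lemma \ref{lem:loose}, because $n(H)\ge2$ unless $st$ is a link. We take $r=0$ and $L=\emptyset$. Otherwise let $\Gamma$ be as in Lemma \ref{lem:common}, and put $m=|\Gamma|$. Lemma \ref{lem:chords} gives
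\begin{equation}\label{eq:gain}
\len(H-\Gamma)\,\ge\,\len(H)+2m+2 .
\end{equation}
As $\len(H)\ge-1$, a shortest route of $H-\Gamma$ has at least $2m+2$ turns. It has at most $n(H-\Gamma)=n(H)+m$ turns, so $n(H)\ge m+2$. If $m=1$ then $st$ is a link. Hence, by Lemma \ref{lem:loose}, at most $2^m\le2^{n(H)}/4$ classes have no jammed link. Together with Lemma \ref{lem:common} this yields
$$ e(H)\,\le\,e(H-\Gamma)+1/4 . $$
Let $r',L'$ be the data for $H-\Gamma$. By (\ref{eq:gain}) and $(5/4)^{r'}+1/4\le(5/4)^{r'+1}$, we can take $r=r'+1$ and $L=L'\cup\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
We may assume that there is at least one region. We first reduce, by induction on $p$, to the case in which every node in $R$ has at least two children. A childless node in $R$ can be deleted without changing the number of regions. Suppose $v\in R$ has a single child $c$. Form $G'$ by deleting $v$ and making its parents into parents of $c$. Marginalize $X_v$ and divide $X_c$ by $q=(1+a_{vc}^2)^{1/2}$. This gives a point of the model on $G'$ with the same partial correlation. Its weights are $a'_{uc}=(a_{uc}+a_{uv}a_{vc})/q$ and $a'_{cw}=q\,a_{cw}$, where absent edges have weight zero, and the other weights are unchanged. The weights $a'$, together with $a_{vc}$ and the $a_{uv}$ for common parents $u$ of $v$ and $c$, are global coordinates on $\{a_{vc}\ne0\}$. Every region of $G$ meets this set. So $G$ has at most twice as many regions as $G'$, and the reduction is complete.

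Now let $H$ be the factor graph, with terminals $i$ and $j$. The length of a cycle in $H$ is even, and it is nonnegative because links are disjoint. A cycle of length zero would alternate between links and plain edges, and so it would give a directed cycle in $G$. Thus $H$ is a network, and $n(H)=p$. Routes have even length, so $\len(H)\ge0$.

If a sign vector has at most one zero, then all primed vertices in its support are live, as every node in $R$ has two children. So the $1$-skeleton of $\Conn_{i,j|S}$ is the part of the graph of states where $\sigma_i=\sigma_j=1$. By Theorem \ref{thm:main}, the number of regions is
$$ 2\cdot c(H)/4\,=\,2^{p-1}e(H)\,\le\,2^{p-1}(5/4)^r, $$
with $r$ and $L$ as in Proposition \ref{prop:network}. It remains to show that $r\le k$.

Let $P$ be a shortest route of $H-L$. It has at least $2|L|+2r+1$ turns, and at most $n(H-L)=p+|L|$. Since $|L|\ge r$, we get $p\ge3r+1$. Call a turn \emph{free} if it is not an end of $L$. There are at least $2r+1$ free turns. The route $P$ has one more unprimed vertex than primed ones, and the same is then true for its free turns. So at least $r$ free turns are primed.

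For each primed free turn $v'$, choose a directed path $v=v_0\to\cdots\to v_m$ in $G$ of which only the last node lies in $S\cup\{i,j\}$. Let $D_v$ be the path $v_0',v_0,v_1',\ldots,v_m'$ in $H$, extended to $v_m$ if $v_m\in\{i,j\}$. Its initial segments have length $0$ or $-1$. By (\ref{eq:cycles}) and the minimality of $P$, no path of length at most $0$ in $H-L$ can join two vertices of $P$ while sharing no edge and no further vertex with $P$. If $D_v$ returned to $P$, its initial segment up to the first return would be such a path. Indeed, the link $v'v$ lies neither in $P$ nor in $L$, and every other edge of that segment has an end off $P$. So $D_v$ meets $P$ only in $v'$, and hence $v_m\in S$. If two of the paths $D_v$ met, their initial segments would again form such a path. So they end at distinct vertices, and $r\le|S|$.

For sharpness, let $k\le(p-1)/3$ and $m=p-1-2k$. Take a chain $i=v_0\to\cdots\to v_m=j$ with weights $a_1,\ldots,a_m$. For $l=1,\ldots,k$ add nodes $u_l,w_l$ and edges $u_l\to v_l$, $u_l\to w_l$, $v_l\to w_l$ with weights $b_l,c_l,d_l$. Let $S=\{w_1,\ldots,w_k\}$. The Schur complement that eliminates the $u_l$ from $K_{N,N}$ is tridiagonal. With $g$ as in (\ref{eq:g}), its entry in position $(v_{l-1},v_l)$ is
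$$ -a_l-\frac{a_lb_l\,(c_ld_l-b_l)}{1+b_l^2+c_l^2}\,=\,-\frac{a_l\,g(b_l,c_l,d_l)}{1+b_l^2+c_l^2}\quad\text{for }l\le k, $$
and it is $-a_l$ for $l>k$. The corner entry $\Sigma_{ij}$ of the inverse vanishes exactly when one of these entries does. So the complement of the hypersurface is a product of $m$ copies of $\R\setminus\{0\}$ and $k$ copies of $\{g\ne0\}$. By Example \ref{ex:ten}, it has $2^m5^k=2^{p-1}(5/4)^k$ components.
\end{proof}

\section{Total effects and network reliability}\label{sec:total}

We now assume that $S=\emptyset$, that $i$ has no parents, and that $i$ is an ancestor of $j$. Then the covariance of $X_i$ and $X_j$ is the total effect of $i$ on $j$, that is, the sum of the weights of all directed paths from $i$ to $j$. In this case one sign per node is enough. Let $\Delta$ be the simplicial complex of all $Z\subset R$ such that $G-Z$ has a directed path from $i$ to $j$. Its \emph{real moment-angle complex} is
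$$ \R\mathcal Z_\Delta\,=\,\bigl\{\,y\in[-1,1]^R:\{v:|y_v|<1\}\in\Delta\,\bigr\}. $$
If the nodes in $R$ survive independently with probability $q$, then $j$ stays reachable from $i$ with probability ${\rm Rel}(q)=\sum_{Z\in\Delta}(1-q)^{|Z|}q^{|R|-|Z|}$. This is the two-terminal \emph{reliability polynomial} for node failures.

\begin{thm}\label{thm:total}
Under these assumptions, $\Pos_{i,j|\emptyset}(\lambda)$ is homotopy equivalent to $\R\mathcal Z_\Delta$ for all $\lambda\in[0,1)$. Its Euler characteristic is ${\rm Rel}(2)$, and its reduced integral homology is
\begin{equation}\label{eq:hochster}
\widetilde H_m\bigl(\Pos_{i,j|\emptyset}(\lambda)\bigr)\,\cong\bigoplus_{\emptyset\ne U\subset R}\widetilde H_{m-1}(\Delta|_U).
\end{equation}
\end{thm}

\begin{proof}
By Theorem \ref{thm:main} we may take $\lambda=0$. Let $x_v$ be the total effect of $i$ on $v$, so that $x_i=1$ and $x_v=\sum_{u\to v}a_{uv}x_u$ for $v\ne i$. Let $U$ be the set of interior nodes of a nonempty family of directed paths from $i$ to $j$. For $\tau\in\{-1,1\}^U$ put
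$$ P_\tau=\{\,a:x_j>0\text{ and }\sign(x_v)=\tau_v\text{ for all }v\in U\,\}. $$
A node $v\neq i$ with $x_v\ne0$ has a parent $u$ with $x_u\ne0$, so the sets $P_\tau$ cover $\Pos_{i,j|\emptyset}(0)$. For each $v\in U\cup\{j\}$ choose a parent $u(v)\in U\cup\{i\}$, and replace the coordinate $a_{u(v),v}$ by $x_v$. This substitution can be inverted node by node in topological order. It identifies $P_\tau$ with a product of lines and open half-lines. The faces $\{y:y_U=\tau\}$ cover $\R\mathcal Z_\Delta$, and they intersect in the same pattern as the $P_\tau$. The nerve theorem gives the homotopy equivalence.

Each $Z\in\Delta$ contributes $2^{|R|-|Z|}$ faces of dimension $|Z|$, so the Euler characteristic is ${\rm Rel}(2)$. Formula (\ref{eq:hochster}) holds for every real moment-angle complex, by the stable splitting of Bahri, Bendersky, Cohen and Gitler \cite[Theorem 2.21]{BBCG}. Here $\widetilde H_{-1}(\{\emptyset\})=\Z$.
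\end{proof}

Two layers of mediators already produce every finitely generated abelian group as a summand.

\begin{cor}\label{cor:torsion}
Let $\Lambda$ be a finite simplicial complex that is not a simplex, and let $n$ be its number of vertices plus its number of facets. There is a DAG with $n+2$ nodes for which the total effect of $i$ on $j$ is a cubic form and $\widetilde H^{\,m}(\Lambda;\Z)$ is a direct summand of $\widetilde H_{n-m-3}(\Pos_{i,j|\emptyset}(\lambda))$ for all $m$.
\end{cor}

\begin{proof}
Let $R=R_1\sqcup R_2$, where $R_1$ is the set of vertices and $R_2$ the set of facets of $\Lambda$. Draw all edges from $i$ to $R_1$ and from $R_2$ to $j$. Draw $u\to F$ whenever the vertex $u$ does not lie in the facet $F$. The Alexander dual $\Delta^\vee=\{U\subset R:R\setminus U\notin\Delta\}$ consists of the subsets of $R$ that span no edge.

It is known \cite{NR} that $\Delta^\vee$ is homotopy equivalent to the suspension of $\Lambda$. Indeed, the stars of the elements of $R_2$ have a contractible union, as all their intersections are cones. This union and the simplex on $R_1$ cover $\Delta^\vee$, and they meet in $\Lambda$. Alexander duality \cite{BT} states that $\widetilde H_l(\Delta)\cong\widetilde H^{\,n-l-3}(\Delta^\vee)$. Hence $\widetilde H_{n-m-4}(\Delta)\cong\widetilde H^{\,m}(\Lambda)$. This is the summand $U=R$ in (\ref{eq:hochster}).
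\end{proof}

\begin{ex}
The projective plane has a triangulation with six vertices and ten triangles. It gives a DAG with $18$ nodes and $46$ edges. The set of points in $\R^{46}$ at which the total effect is positive has $2$-torsion in its homology group $H_{11}$. \qed
\end{ex}

\section{Discussion}

We have shown that the complement of a tube has the homotopy type of a complex defined by paths in the graph, and we have found the largest possible number of its components. Allowing unequal noise variances changes nothing, by the rescaling in Lemma \ref{lem:lift}.

Our parameter space was all of $\R^E$. For fixed $\lambda$, Hardt's triviality theorem \cite{BPR} shows that the results also hold in the cube $[-r,r]^E$ once $r$ is large enough. Small cubes can behave differently. In Example \ref{ex:ten}, the cube $[-1,1]^4$ meets only two of the ten regions. It would be interesting to find a model like $\Conn_{i,j|S}$ for a small neighborhood of a singular point, since it is there that the volume asymptotics of \cite{LUSB} are decided. Another problem that we leave open is to describe the set of strong-faithful parameters, which is the complement of all tubes at once.

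\end{document}
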